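# The Implicit Bias of Negative Sampling in Hyperbolic Space: A Sharp Step Size Threshold for Boundary Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Riemannian stochastic gradient descent (SGD) with constant step size $\eta$ for hyperbolic classification with fixed prototypes, when the competing classes are sampled at each step. Li et al. [1] showed that gradient flow would approach the ideal boundary at rate $\frac12\log t$ if its radial drift $\mu$ stayed bounded below by a positive constant. With finite prototypes this never happens. We show that sampling produces this rate, and we find the exact step size at which it starts to do so. A nondegenerate local minimum $\zeta$ of the Busemann loss captures SGD once $\eta>|\mu(\zeta)|/\sigma^2(\zeta)$, where $\sigma^2$ is the variance of the sampled Busemann gradients. Below the smallest such threshold, SGD generically keeps returning to the interior. When the dimension is at least the number of classes, escaping trajectories select a global minimizer of the Busemann loss. In the hyperbolic plane we find an intermediate phase with power law return times and compute the exact exponent, which can be smaller than one. Full batch descent and Euclidean SGD remain bounded at every step size.

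## 1 Introduction

The solutions found in representation learning depend on the optimizer as well as on the loss. In **hyperbolic representation learning** [2, 3], a conspicuous instance of this **implicit bias** is *boundary saturation*: embeddings travel so close to the ideal boundary that floating point arithmetic fails [4].

Li, Kuno, Mukuta, Yang and Harada [1] analyzed this regime for gradient flow with fixed class prototypes. Far from the prototypes, the direction of an embedding descends a *Busemann loss* $L$ on the ideal boundary, and its radius follows a drift coefficient $\mu$. They proved that persistent positive drift gives $r(t)=\frac12\log t+O(1)$. However, with finite prototypes the flow is bounded, so the hypothesis is never met. Their experiments exhibit the law by freezing the direction.

This suggests a question: *does any gradient method on these losses actually obey the law $\frac12\log t$, and if so, from which step size on and toward which boundary point?*

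The answer comes from a coincidence of scales. At radius $r$, a gradient step has a radial component of order $\eta e^{-2r}$ and a tangential component of order $\eta e^{-r}$. In negative curvature the tangential step raises the radius by an amount of order $\eta^2e^{-2r}$. Discretization therefore competes with $\mu$ at every radius. Full batch descent loses this outward push as the direction aligns, but a sampled gradient keeps it.

**Contributions.**

- We prove that full batch descent is bounded at every step size, and we give a step size below which every sample sequence is bounded (Theorem 6.1).
- We determine the sharp escape threshold of SGD in every dimension, the possible limit directions, and the radius up to $o(1)$ (Theorem 6.2).
- In $\mathbb H^2$ we compute the exact tail exponent of the return time below the threshold. It is set by the local *maxima* of the Busemann loss (Theorem 6.3).
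- For the sampled softmax loss, we identify a range of step sizes in which embeddings can escape only in misclassified directions (Corollary 6.4).

## 2 Related Work

For **hyperbolic training dynamics**: the Busemann loss, the coefficient $\mu$ and the large radius expansion of the loss are due to [1]. That paper obtains convergence to global Busemann minimizers for ideal prototypes, while we obtain it for finite ones. The closest work on discrete updates is by Papamichalis [5], who observes saturation at large step sizes and proves stability results for implicit updates. For the explicit softmax update, [5, Proposition 3] bounds the force and its radial part, gives an exact one step criterion, and concludes that the radius alone does not determine the sign of a step. We determine the long run behavior of this update with fixed anchors. General analyses of Riemannian SGD assume confinement or a Lyapunov condition [6, 7].

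For **Markov chains and stochastic approximation**: Armstrong and King [8] give recurrence criteria in which negative curvature converts transverse variance into outward drift. The same mechanism acts here, but our steps shrink exponentially and the sign of the drift depends on an evolving direction. A growing norm also anneals the effective step size in scale invariant networks [9]. We use a theorem on avoidance of unstable equilibria [10], which extends [11], and the drift methods of [12, 13]. Polynomially rare long stays near a repeller are known for small noise diffusions [14]. The convexity argument in Theorem 6.2(c) is of a kind familiar from low rank optimization [15].

## 3 Hyperbolic Space

We use the hyperboloid model of $\mathbb H^n$, $n\ge2$, with curvature $-1$, distance $d$ and origin $\mathbf o=(1,0)$. Points are written as
$$\mathbf x=(\cosh r,\ \sinh r\,\xi),\qquad \xi\in\mathbb S^{n-1},\qquad R:=\sinh^2r .$$
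We identify the ideal boundary with $\mathbb S^{n-1}$ and write $\nabla$ for the spherical gradient. A tangent vector $v$ of length $s$ has exponential
$$\exp_{\mathbf x}v=\cosh s\;\mathbf x+\frac{\sinh s}{s}\,v .$$
The Busemann function of $\mathbf w=(w_0,\bar w)$ in direction $\xi$ is $\log(w_0-\xi\cdot\bar w)$.

## 4 Sampled Multi-classification Loss

### 4.1 Classification Setup

As in [1], there are $C$ fixed prototypes and each embedding is optimized directly, so it suffices to follow one sample. After an isometry, **its true prototype is $\mathbf o$**. The $k=C-1$ competitors are $\mathbf w_j=(w_{j,0},\bar w_j)$, and we put $E=\operatorname{span}\{\bar w_j\}\subseteq\mathbb R^n$. The relative margins
$$m_j(\mathbf x)=d(\mathbf x,\mathbf w_j)-d(\mathbf x,\mathbf o)$$
lie in the box $|m_j|\le d(\mathbf o,\mathbf w_j)$.

### 4.2 Sampled Margin Losses

Let $a$ range over a finite set with probabilities $p_a>0$, and let $\ell_a=\psi_a(m_1,\dots,m_k)$. Dropping the index $a$ always means averaging, as in $\psi=\sum_ap_a\psi_a$.

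**(A1)** ***The prototypes are distinct and do not lie on one geodesic. Each $\psi_a$ is real analytic with $\partial_j\psi_a\le0$, and $\psi$ is convex with $\partial_j\psi<0$ for every $j$.***

Each $\ell_a$ is minimized at the true prototype, where all margins are largest. With independent samples $a_t\sim p$, SGD is the iteration
$$\mathbf x_{t+1}=T_{a_t}(\mathbf x_t),\qquad T_a(\mathbf x)=\exp_{\mathbf x}\bigl(-\eta\operatorname{grad}\ell_a(\mathbf x)\bigr).$$
At a prototype, the gradient of the distance to that prototype is taken to be zero. Let $\Lambda$ be the maximum of $\sum_j|\partial_j\psi_a|$ over all $a$ and the margin box.

A single index $a$ gives full batch descent, for instance on an analytic PERM loss [16] as in [1]. Our main example is the **sampled softmax** [2] with inverse temperature $\beta>0$ and $B$ negatives, $1\le B<k$. Here $a$ is a uniform $B$-element subset of $\{1,\dots,k\}$ and
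$$\psi_a(m)=\log\Bigl(1+\sum_{j\in a}e^{-\beta m_j}\Bigr),\qquad\text{so that }\Lambda<\beta .$$

## 5 Asymptotic Expansion and Effective Drift

### 5.1 The One Step Expansion

**Definition 5.1 (Sampled Busemann loss and effective drift).** Let $b_j(\xi)=\log(w_{j,0}-\xi\cdot\bar w_j)$ and $q_{a,j}=-\partial_j\psi_a(b_1,\dots,b_k)$. Define
$$L_a=\psi_a(b_1,\dots,b_k),\qquad \mu_a=-\sum_jq_{a,j}|\nabla b_j|^2,\qquad h_a=\eta\mu_a+\eta^2|\nabla L_a|^2 .$$

The averages $L$ and $\mu$ are the Busemann loss and drift coefficient of [1], for our choice of origin. Noncollinearity gives $\mu<0$ everywhere. The *effective drift* is
$$h=\eta\mu+\eta^2|\nabla L|^2+\eta^2\sigma^2,\qquad \sigma^2:=\sum_ap_a|\nabla L_a-\nabla L|^2 .$$

**Proposition 5.2 (One step expansion).** *Under (A1), the coordinates $(R',\xi')$ of $T_a(\mathbf x)$ satisfy, uniformly in $a$ and $\xi$ as $R\to\infty$,*
$$R'=R+h_a(\xi)+O(R^{-1}),\qquad \xi'=\xi-\frac\eta R\nabla L_a(\xi)+O(R^{-2}).\tag{1}$$

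*Proof sketch.* Insert the loss expansion of [1] into the exponential map and keep the square of the tangential step. The full proof is in Appendix A.1. ∎

Thus $R$ is a random walk with bounded increments, and the direction runs SGD on $L$ with step size $\eta/R$.

### 5.2 Critical Step Sizes

**Definition 5.3 (Critical step sizes).** For a critical point $\zeta$ of $L$, let
$$\eta_\zeta=\frac{|\mu(\zeta)|}{\sigma^2(\zeta)}\in(0,\infty],$$
so that $h(\zeta)$ has the sign of $\eta-\eta_\zeta$. Put
$$\eta_0=\inf_{\zeta\text{ critical}}\eta_\zeta,\qquad \eta_*=\inf_{\zeta\text{ local minimum}}\eta_\zeta .$$
We call $\eta$ *regular* if it differs from every $\eta_\zeta$.

Our second assumption leaves only finitely many irregular step sizes.

**(A2)** ***Every critical point $\zeta$ of $L$ is nondegenerate. If $E=\mathbb R^n$, the vectors $\nabla L_a(\zeta)$ span the tangent space at each such $\zeta$.***

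**Lemma 5.4 (Genericity).** *For the sampled softmax and almost every prototype configuration, (A1) and (A2) hold and every $\eta_\zeta$ is finite.*

The proof is in Appendix A.2.

## 6 Radial and Angular Behavior

### 6.1 Confinement

**Theorem 6.1 (Confinement).** *Assume (A1).*

**(a) Gradient flow.** *Away from the prototypes, $\dot r\le0$.*

**(b) Small steps.** *If $\eta\Lambda<1$, then for every sample sequence*
$$r_t\le\max\{r_0,\ \operatorname{artanh}(\eta\Lambda)+2\eta\Lambda\}.$$

**(c) Full batch.** *Full batch descent is bounded for every $\eta>0$.*

**(d) Below all critical steps.** *If $\eta<\eta_0$, then almost surely $r_t\le\frac12\log\log t+O(1)$.*

*Proof sketch.* Parts (a) and (b) follow from the form of the gradient and the law of cosines. For (c) and (d), the function $Re^{KL(\xi)}$ has negative drift for a suitable $K$. The full proof is in Appendix B.1, which also shows that the Euclidean iteration is bounded for every $\eta$. ∎

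### 6.2 The Escape Threshold

**Theorem 6.2 (Sharp threshold).** *Assume (A1) and (A2), let $\eta$ be regular, and let $\bar R$ be sufficiently large.*

**(a) Dichotomy.** *For almost every $\mathbf x_0$, and for every $\mathbf x_0$ if $E=\mathbb R^n$, the following holds almost surely. Either $R_t<\bar R$ for infinitely many $t$, or there is a local minimum $\zeta$ of $L$ with $\eta_\zeta<\eta$ such that*
$$\xi_t\to\zeta,\qquad r_t=\tfrac12\log t+\tfrac12\log\bigl(4\eta\,\sigma^2(\zeta)(\eta-\eta_\zeta)\bigr)+o(1).\tag{2}$$

**(b) Escape.** *Let $\zeta$ be a nondegenerate local minimum with $\eta_\zeta<\eta$, and fix $\xi_0$ in its basin for the gradient flow of $L$. Then the probability of (2) tends to one as $r_0\to\infty$. This part needs neither (A2) nor regularity.*

**(c) Global selection.** *If $E\ne\mathbb R^n$, in particular if $n\ge C$, every local minimum of $L$ is a global minimizer.*

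So $\eta_*$ is the exact threshold for escape. Gradient flow started far out in the basin of $\zeta$ aligns with $\zeta$ and then returns [1, Theorem 6.4]. For $\eta>\eta_\zeta$, SGD aligns and, with high probability, never returns. Applied to each sample, (c) says that if all embeddings escape, their limits globally minimize the Busemann risk, which is the average of their Busemann losses.

*Proof sketch.* The function $L(\xi)+h(\xi)R^{-1/2}$ is a bounded strict supermartingale at large radius, whatever the sign of $h$. A trajectory that stops returning must therefore converge to a critical direction, with $R_t\sim h(\zeta)t$. The angular step size is then of order $1/t$, and unstable directions can be excluded. The same supermartingale traps trajectories near a minimum with $h>0$. The full proof is in Appendix B.2. ∎

### 6.3 Heavy Tailed Excursions

If $\eta_0<\eta<\eta_*$, the effective drift is inward at every stable direction and outward at some unstable one. An excursion then keeps growing for as long as its direction stays near that unstable point. For $n=2$, let $\mathcal Z$ be the set of local maxima of $L$ with $\eta_\zeta<\eta$, and define
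$$\kappa_\zeta=\frac{|L''(\zeta)|}{\sigma^2(\zeta)(\eta-\eta_\zeta)},\qquad \kappa=\min_{\zeta\in\mathcal Z}\kappa_\zeta,\qquad \tau=\inf\{t:R_t<\bar R\}.$$

**Theorem 6.3 (Return time exponent).** *Let $n=2$, assume (A1) and (A2), and let $\eta\in(\eta_0,\eta_*)$ be regular. For every $\mathbf x_0$ and every $0<p<\kappa$, we have $\mathbb E\tau^p<\infty$. If $\zeta\in\mathcal Z$ attains $\kappa$, then*
$$\mathbb P(\tau>t)=t^{-\kappa+o(1)}\qquad(t\to\infty)$$
*for every $\mathbf x_0$ in an open tube containing all sufficiently distant points of the ray from $\mathbf o$ to $\zeta$.*

When $\kappa<1$, an embedding started in this tube returns almost surely, but its expected return time is infinite.

*Proof sketch.* Near $\zeta$, the angle multiplied by $\sqrt R$ has the drift and variance of a repulsive Ornstein–Uhlenbeck process. A positive eigenfunction of that generator gives a Lyapunov function for the upper bound. A test function that changes sign gives the lower bound. The full proof is in Appendix B.3. ∎

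### 6.4 Classification at the Boundary

A direction $\zeta$ is misclassified when its Busemann margin $\min_jb_j(\zeta)$ is negative.

**Corollary 6.4 (Sampled softmax).** *Assume (A1).*

1. *If $\eta\le1/\beta$, every trajectory is bounded.*
2. *If $\eta\le(1+1/B)/\beta$, every limit direction in Theorem 6.2(a) is misclassified.*
3. *For $B=1$ and each $\eta>1/\beta$, there are three prototypes in $\mathbb H^2$ and an initialization for which SGD escapes with positive probability.*

*Proof.* Part 1 follows from $\Lambda<\beta$ and Theorem 6.1(b).

For part 2, Cauchy–Schwarz gives $|\nabla L_a|^2\le|\mu_a|\sum_jq_{a,j}$. If all $b_j(\zeta)\ge0$, then $\sum_jq_{a,j}\le\beta B/(B+1)$. Hence $\eta_\zeta\ge(1+1/B)/\beta\ge\eta$, and $\zeta$ cannot be a limit direction.

For part 3, place two competitors at distance $D$ from $\mathbf o$, at angles $\pm\phi$ with $\cos\phi=\tanh D$. At angle zero, $b_j=-\log\cosh D$, $b_1'=-b_2'\ne0$ and $b_j''=0$. The logistic loss has positive second derivative, so this direction is a nondegenerate local minimum. Its critical step size is $(1+(\cosh D)^{-\beta})/\beta$, which is less than $\eta$ for large $D$. Apply Theorem 6.2(b). ∎

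## 7 Examples

Take $n=2$, $B=\beta=1$, and two competitors at distance $D$ and angles $\pm\phi$, with $0<\phi<\pi/2$. Write $A=\cosh D$, $S=\sinh D$, $c=\cos\phi$, and $X=S\cos\theta$ for the direction at angle $\theta$. Then
$$e^{2L}=1+\frac{2A+1-2cX}{X^2-2AcX+1+S^2c^2}.$$
The derivative in $X$ is a positive multiple of
$$J(X)=cX^2-(2A+1)X+c\,(2A^2+A-1-S^2c^2).$$
On $[-S,S]$ we have $J'<0$, and $J(-S)>0$. So $\theta=\pi$ is a minimum. If $J(S)>0$, the only other critical point is a maximum at $0$. If $J(S)<0$, then $0$ is a second minimum and there are two maxima. In both cases (A2) holds, and the critical step sizes at $0$ and $\pi$ are $1+A-Sc$ and $1+A+Sc$.

**The canonical configuration of [1].** Three equally spaced prototypes at distance one from their center give $J(S)\approx-0.16$. The misclassified minimum has critical step size $(5+3e^{-2})/4\approx1.35$. The correctly classified one has $(5+3e^2)/4\approx6.79$. For regular step sizes in between, escape is possible and almost every escaping trajectory is misclassified.

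**A configuration with four phases.** Let $e^D=4$ and $c=24/25$. Then $J(S)=0.17085$, $\eta_0=1.325$, $\eta_*=4.925$, and
$$\kappa=\frac{J(S)}{S\sin^2\phi\,(\eta-\eta_0)}=\frac{1139}{980\,(\eta-1.325)}.$$

| Step size | Behavior |
|---|---|
| $\eta<1.325$ | $r_t\le\frac12\log\log t+O(1)$ |
| $1.325<\eta<2.487\ldots$ | power law return time from the tube, finite mean |
| $2.487\ldots<\eta<4.925$ | almost sure return, infinite mean from the tube |
| $\eta>4.925$ | escape at rate $\frac12\log t$ with positive probability from distant starts in the basin |

## 8 Conclusions

With finite fixed prototypes, the law $\frac12\log t$ is realized by sampled updates. It requires negative curvature, gradient variance and a sufficiently large step together. The Busemann loss determines the threshold through its minima and, in the plane, the length of subcritical excursions through its maxima.

The results concern the exact exponential map and a freely optimized embedding. We do not treat shared encoders or trained prototypes. The dichotomy excludes finitely many step sizes, and the tail exponent is proved only for $n=2$.

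## A Proofs of Section 5

In the appendices, $c$ and $M$ are positive constants that may change from line to line. We write $\Delta f=f(T_a\mathbf x)-f(\mathbf x)$, and $\mathcal Df$ for its average over $a$. The filtration is $\mathcal F_t=\sigma(a_0,\dots,a_{t-1})$.

### A.1 Proof of Proposition 5.2

Put $\epsilon=e^{-2r}$ and $A_j^\pm=w_{j,0}\pm\xi\cdot\bar w_j$. The quantities $A_j^\pm$ are bounded away from zero. Since $2\cosh d(\mathbf x,\mathbf w_j)=e^r(A_j^-+\epsilon A_j^+)$,
$$m_j=\log\frac{A_j^-+\epsilon A_j^++\sqrt{(A_j^-+\epsilon A_j^+)^2-4\epsilon}}2 .$$
This is smooth in $(\epsilon,\xi)$ near $\epsilon=0$. Its value at $\epsilon=0$ is $b_j$, and its $\epsilon$-derivative there is $(A_j^-A_j^+-1)/(A_j^-)^2=|\nabla b_j|^2$. Hence $\ell_a=L_a+\epsilon\mu_a+O(\epsilon^2)$, as in [1], and the expansion may be differentiated. Using $\epsilon=1/(4R)+O(R^{-2})$,
$$\partial_r\ell_a=-\frac{\mu_a}{2R}+O(R^{-2}),\qquad g_a:=\nabla\ell_a=\nabla L_a+O(R^{-1}).$$

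The step is $v=v_r(\sinh r,\cosh r\,\xi)-(0,\eta g_a/\sinh r)$, where $v_r=-\eta\,\partial_r\ell_a$. Its squared length is $s^2=\eta^2|\nabla L_a|^2/R+O(R^{-2})$. The first coordinate of $\exp_{\mathbf x}v$ gives
$$\cosh r'=\cosh r\,\bigl(1+s^2/2+v_r+O(R^{-2})\bigr).$$
Squaring gives the first formula in (1).

The remaining coordinates are a positive multiple of $\xi-\frac\eta R(1+O(R^{-1}))g_a$. Since $g_a\perp\xi$, normalization gives
$$\xi'=\bigl(1+O(R^{-2})\bigr)\Bigl(\xi-\frac\eta R\bigl(1+O(R^{-1})\bigr)g_a\Bigr),\tag{3}$$
where both error terms are scalars. This proves the second formula. ∎

Every step has length at most $2\eta\Lambda$. Together with (1), this shows that $|\Delta R|\le M$ on all of $\mathbb H^n$.

### A.2 Proof of Lemma 5.4

The conditions on $\psi_a$ and $\psi$ are immediate. Since $k\ge2$, almost every configuration is distinct and noncollinear.

Fix $\xi$, and let $\bar w_1^\perp$ be the component of $\bar w_1$ orthogonal to $\xi$. The map $\mathbf w_1\mapsto(b_1,\nabla b_1)$ is a diffeomorphism onto $\mathbb R\times\xi^\perp$. Its inverse is given by
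$$A_1^-=e^{b_1},\qquad \bar w_1^\perp=-e^{b_1}\nabla b_1,\qquad A_1^+=(1+|\bar w_1^\perp|^2)/A_1^- .$$
We have $\nabla L=-\sum_jq_j\nabla b_j$, where $q_1>0$ and each $q_j$ depends only on $b_1,\dots,b_k$. Varying $\nabla b_1$ with $b_1$ fixed shows that $\nabla L(\xi)$ is a submersion in the prototypes. By parametric transversality, all zeros of $\nabla L$ are nondegenerate for almost every configuration.

Next, $\nabla L_a$ is a negative multiple of $\sum_{j\in a}e^{-\beta b_j}\nabla b_j$. For $1\le B<k$, the indicator vectors of $B$-element sets span $\mathbb R^k$. So the vectors $\nabla L_a(\xi)$ have the same span as the $\nabla b_j(\xi)$, namely the projection of $E$ onto $\xi^\perp$. This is the whole tangent space when $E=\mathbb R^n$. It is always nonzero because $\dim E\ge2$, so $\sigma^2>0$ at critical points. ∎

## B Proofs of Section 6

### B.1 Proof of Theorem 6.1

**Proof of parts (a) and (b).** At $\mathbf x\ne\mathbf o$, let $u_0$ and $u_j$ be the unit vectors pointing to $\mathbf o$ and $\mathbf w_j$, with $u_j=0$ if $\mathbf x=\mathbf w_j$. Then
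$$-\operatorname{grad}\ell_a=\sum_j|\partial_j\psi_a|\,(u_0-u_j).$$
Its inner product with $u_0$ is nonnegative, which proves (a).

A nonzero step has the form $v=Q(u_0-\bar u)$ with $0<Q\le\eta\Lambda$ and $|\bar u|\le1$. From $|v-Qu_0|\le Q$, its length satisfies $s^2\le2Q\langle v,u_0\rangle$. The hyperbolic law of cosines gives
$$\frac{\cosh r'-\cosh r}{\cosh r\sinh s}=\tanh\frac s2-\frac{\langle v,u_0\rangle}{s}\tanh r\le\frac s2\Bigl(1-\frac{\tanh r}Q\Bigr).$$
Thus $r'\le r$ whenever $\tanh r\ge\eta\Lambda$. In all cases $r'\le r+2\eta\Lambda$. This proves (b).

In Euclidean space the same argument gives $r'^2\le r^2+s^2(1-r/Q)$. Hence $r_t\le\max\{r_0,3\eta\Lambda\}$ for every $\eta$.

**Proof of parts (c) and (d).** Let $V=Re^{KL(\xi)}$, with $V(\mathbf o)=0$. By (1),
$$\Delta V=e^{KL}\bigl(h_a-K\eta\,\nabla L\cdot\nabla L_a\bigr)+O(R^{-1}).$$
In particular $V$ has bounded increments.

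For full batch descent, take $K=\eta$. The bracket equals $\eta\mu\le-c$. So $V$ decreases outside a compact set, which proves (c).

If $\eta<\eta_0$, then $h<0$ on the critical set. By compactness, $h-K\eta|\nabla L|^2\le-c$ on the sphere for large $K$. Thus $\mathcal DV\le-c$ outside a compact set. As the increments are bounded, for small $\epsilon>0$ we have $\mathcal De^{\epsilon V}\le-ce^{\epsilon V}+M$ everywhere. Therefore $\sup_t\mathbb Ee^{\epsilon V_t}<\infty$, and $\mathbb P(\epsilon V_t>2\log t)\le Mt^{-2}$. Borel–Cantelli gives $R_t=O(\log t)$, which proves (d). ∎

### B.2 Proof of Theorem 6.2

**Lemma B.1.** *Let $\mathcal K\subseteq\mathbb S^{n-1}$ be compact and contain finitely many critical points of $L$, none with $h=0$. Put*
$$W=L(\xi)+h(\xi)R^{-1/2}.$$
*For large $\bar R$, on $\Omega=\{\xi\in\mathcal K,\ R\ge\bar R\}$ we have*
$$\mathcal DW\le-c\bigl(|\nabla L|^2R^{-1}+R^{-3/2}\bigr).\tag{4}$$
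*Almost surely on the event that $\mathbf x_t\in\Omega$ for all large $t$, the direction converges to a critical point $\zeta$ and $R_t/t\to h(\zeta)>0$.*

*Proof.* By (1) and Taylor's formula,
$$\mathcal DW=-\frac{\eta|\nabla L|^2}{R}-\frac{\frac12h^2+\eta\,\nabla h\cdot\nabla L}{R^{3/2}}+O(R^{-2}).$$
The mixed term is at most $\eta|\nabla L|^2/(4R)+O(R^{-2})$ in absolute value. So for large $R$,
$$\mathcal DW\le-\frac{\eta|\nabla L|^2}{2R}-\frac{\frac\eta4|\nabla L|^2+\frac12h^2}{R^{3/2}}+O(R^{-2}).$$
The second numerator is bounded below by a positive constant on $\mathcal K$. This proves (4).

For each $N$, start the process $W_t$ at time $N$ and stop it on leaving $\Omega$. On $\{\mathbf x_N\in\Omega\}$ it is a bounded supermartingale, so its total drift is integrable. On the event in the statement, it follows that almost surely
$$\sum_t\frac{|\nabla L(\xi_t)|^2}{R_t}<\infty,\qquad\sum_tR_t^{-3/2}<\infty.\tag{5}$$
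Here and below, sums begin after the last time outside $\Omega$.

In particular $R_t\to\infty$ and $\sum R_t^{-2}<\infty$. Hence the martingale series $\sum(\nabla L_{a_t}-\nabla L)(\xi_t)/R_t$ converges, and so does the sum of the angular remainders in (1). Uniformly in $t_2>t_1$, as $t_1\to\infty$,
$$|\xi_{t_2}-\xi_{t_1}|\le o(1)+\eta\sum_{t_1\le t<t_2}\frac{|\nabla L(\xi_t)|}{R_t}.\tag{6}$$

Since $R_t=O(t)$, we have $\sum1/R_t=\infty$. So (5) gives $\liminf|\nabla L(\xi_t)|=0$. Suppose the limit superior exceeds some $2\delta>0$. Then there are arbitrarily late intervals $[t_1,t_2]$ on which $|\nabla L|$ starts above $2\delta$ and first falls below $\delta$ at $t_2$. On them, the sum in (6) is at most $\delta^{-1}\sum_{t\ge t_1}|\nabla L|^2/R_t$, which tends to zero. This contradicts uniform continuity of $\nabla L$.

Thus $\nabla L(\xi_t)\to0$. The angular steps tend to zero and the critical points in $\mathcal K$ are finite in number, so $\xi_t$ converges to one of them, say $\zeta$. The strong law for bounded martingale differences and (1) give $R_t/t\to h(\zeta)$. This limit is nonnegative and nonzero. ∎

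Since $R\sim e^{2r}/4$ and $h(\zeta)=\eta\sigma^2(\zeta)(\eta-\eta_\zeta)$, the conclusion of the lemma is exactly (2).

**Proof of part (b): escape.** Choose a closed ball $\mathcal K'$ around $\zeta$ that contains no other critical point, on which $h\ge h(\zeta)/2$, and on which $\zeta$ is the unique minimizer. Let $\mathcal K$ be the concentric ball of half the radius, and let $T$ be the exit time from the corresponding set $\Omega$. For large $\bar R$, we have $\xi_T\in\mathcal K'$ whenever the chain starts in $\Omega$.

Up to and including time $T$, the process $W_t-L(\zeta)$ is a nonnegative supermartingale. At time $T$ it is at least a fixed $c>0$, because either $\xi_T\in\mathcal K'\setminus\mathcal K$ or $R_T<\bar R$. Hence, for $\mathbf x_0\in\Omega$,
$$\mathbb P(T<\infty)\le M\bigl(L(\xi_0)-L(\zeta)+R_0^{-1/2}\bigr).\tag{7}$$
On $\{T=\infty\}$, Lemma B.1 gives (2).

Now let $\xi_0$ be any point of the basin, and let $\delta>0$ be small. Choose $S$ such that the gradient flow of $L$ from $\xi_0$ is within $\delta$ of $\zeta$ at time $S$. Let $T_S$ be the first $t$ with $\sum_{i<t}\eta/R_i\ge S$. It is finite because $R_i=O(i)$.

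Since $|\Delta\log R|\le M/R$ at large radius, induction gives $R_t\ge c_SR_0$ for $t\le T_S$ when $R_0$ is large. Up to $T_S$, the angular recursion in (1) is therefore an Euler scheme for the flow, with mesh $O(1/R_0)$. Its total remainder is $O(1/R_0)$, and its martingale error has second moment $O(1/R_0)$. Doob's and Gronwall's inequalities show that $|\xi_{T_S}-\zeta|<2\delta$ with probability tending to one as $R_0\to\infty$. Apply (7) at time $T_S$ and let $\delta\to0$.

**Proof of part (c): global selection.** Extend $L_a$ to the closed unit ball by
$$F_a(z)=\psi_a\bigl((\log(w_{j,0}-z\cdot\bar w_j))_j\bigr).$$
The average $F$ is convex, because $\psi$ is convex and decreasing and its arguments are concave. The Euclidean gradients $DF_a$ lie in $E$. Put $\omega_a(\xi)=\xi\cdot DF_a(\xi)$. At a critical point of $L$ we have $DF(\zeta)=\omega(\zeta)\zeta$.

If $\omega(\zeta)\le0$, then every unit vector $\xi$ satisfies
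$$F(\xi)\ge F(\zeta)+\omega(\zeta)(\zeta\cdot\xi-1)\ge F(\zeta),$$
so $\zeta$ is a global minimizer. If $\omega(\zeta)>0$, then $\zeta\in E$. For a unit vector $e\perp E$ and small $\theta\ne0$,
$$L(\cos\theta\,\zeta+\sin\theta\,e)=F(\cos\theta\,\zeta)<F(\zeta),$$
so $\zeta$ is not a local minimum.

**Proof of part (a): dichotomy.** Apply Lemma B.1 with $\mathcal K=\mathbb S^{n-1}$. It remains to show that, for a critical point $\zeta$ with $h(\zeta)>0$ that is not a local minimum, the event
$$\Gamma=\{\xi_t\to\zeta,\ R_t/t\to h(\zeta)\}$$
has probability zero.

*Case $E=\mathbb R^n$.* We use the following special case of [10, Theorem 2.2.4].

> Let $X_{t+1}-X_t=\frac1{t+1}(f(X_t)+\varepsilon_{t+1}+\rho_{t+1})$ be an adapted recursion in $\mathbb R^n$, where the $\varepsilon_t$ are martingale differences with finite conditional variance. Suppose $f$ is $C^2$ near a zero $X^*$, and $Df(X^*)$ has an eigenvalue with positive real part. Let $\varepsilon_t^+$ be the spectral projection of $\varepsilon_t$ onto the unstable subspace. Suppose that, almost surely on an event $\Gamma$, the $\varepsilon_t$ and their conditional fourth moments are bounded, $\sum|\rho_t|^2<\infty$, and $\liminf\mathbb E[|\varepsilon_{t+1}^+|^2\mid\mathcal F_t]>0$. Then $\mathbb P(\Gamma\cap\{X_t\to X^*\})=0$.

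Let $\varphi$ be normal coordinates near $\zeta$, extended to a smooth map on the sphere. Put $X_t=(R_t/t,\varphi(\xi_t))$ and $X^*=(h(\zeta),0)$. Near $X^*$ define
$$f(z,\varphi(\xi))=\Bigl(h(\xi)-z,\ -\frac\eta z\,D\varphi(\xi)\nabla L(\xi)\Bigr),$$
and let $f=0$ elsewhere. Set $\varepsilon_{t+1}=(t+1)(X_{t+1}-\mathbb E[X_{t+1}\mid\mathcal F_t])$, and let $\rho_{t+1}$ be the remainder in the recursion. By (1), on $\Gamma$ we have $\rho_t=O(1/t)$, and all possible values of $\varepsilon_t$ are bounded uniformly in $t$.

The matrix $Df(X^*)$ is block upper triangular, with diagonal blocks $-1$ and $-\eta\operatorname{Hess}L(\zeta)/h(\zeta)$. By nondegeneracy, the Hessian has a unit eigenvector $e$ with negative eigenvalue. Then $(0,e)$ is a left eigenvector of $Df(X^*)$ with positive eigenvalue, so $|\varepsilon_t^+|\ge|(0,e)\cdot\varepsilon_t|$. On $\Gamma$, the conditional second moment of the right side tends to
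$$\frac{\eta^2}{h(\zeta)^2}\sum_ap_a\bigl(e\cdot\nabla L_a(\zeta)\bigr)^2,$$
which is positive by (A2). Hence $\mathbb P(\Gamma)=0$.

*Case $E\ne\mathbb R^n$.* Let $P$ be the orthogonal projection onto $E^\perp$. We first show that, for almost every $\mathbf x_0$, no sample sequence reaches the null set $\mathbb H^n\cap(\mathbb R\times E)$.

Each $T_a$ is analytic on the complement of the prototypes, which is connected. Its displacement tends to zero at infinity. By Brouwer's theorem, the image of a distant unit ball contains an open set. By Sard's theorem the Jacobian determinant is not identically zero, so by analyticity it vanishes only on a null set. Preimages of null sets under $T_a$ are therefore null. The claim follows because there are countably many finite sample sequences.

Fix such an $\mathbf x_0$, so that $P\xi_t\ne0$ for all $t$. The loss depends on $\xi$ only through the products $\xi\cdot\bar w_j$. Hence $Pg_a=-(\omega_a(\xi)+O(R^{-1}))P\xi$, and (3) gives
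$$P\xi'=\Bigl(1+\frac{\eta\,\omega_a(\xi)}R+O(R^{-2})\Bigr)P\xi .$$
On $\Gamma$ we have $\sum R_t^{-2}<\infty$. After taking logarithms, the martingale terms and remainders therefore form convergent series. For a sufficiently late $t_0$,
$$\log|P\xi_t|=\sum_{t_0\le i<t}\frac{\eta\,\omega(\xi_i)}{R_i}+O(1).$$
By the proof of (c), $\omega(\zeta)>0$. The right side then tends to $+\infty$, contradicting $|P\xi_t|\le1$. ∎

### B.3 Proof of Theorem 6.3

For $\zeta\in\mathcal Z$, let $\theta$ be the signed angle from $\zeta$, and set
$$H=h(\zeta)>0,\qquad \nu_0=\kappa_\zeta+\tfrac12,\qquad \varsigma^2=\frac{\eta^2\sigma^2(\zeta)}{2\nu_0H},\qquad u=\frac{\theta\sqrt R}{\varsigma}.$$
Write $\langle u\rangle=(1+u^2)^{1/2}$.

**Lemma B.2.** *Let $\nu,\gamma\in\mathbb R$, and let $G\in C^3(\mathbb R)$ satisfy $|G^{(i)}(u)|\le M\langle u\rangle^{-\gamma-i}$ for $0\le i\le3$. For $|\theta|\le1$ and large $R$,*
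$$\mathcal D[R^\nu G(u)]=HR^{\nu-1}\Bigl[\nu G+\nu_0(G''+uG')+O\bigl((|\theta|+R^{-1/2})\langle u\rangle^{-\gamma}\bigr)\Bigr],\tag{8}$$
*and $|\Delta[R^\nu G(u)]|\le MR^{\nu-1/2}\langle u\rangle^{-\gamma}$.*

*Proof.* By (1) and $|u|\le M\sqrt R$,
$$\Delta u=-\frac{\eta L_a'(\theta)}{\varsigma\sqrt R}+\frac{u\,h_a(\theta)}{2R}+O(R^{-3/2})=O(R^{-1/2}).$$
We have $-\eta L'(\theta)=\kappa_\zeta H\theta+O(\theta^2)$. Averaging over $a$ gives
$$\mathbb E\Delta u=\frac uR\bigl(\nu_0H+O(|\theta|)\bigr)+O(R^{-3/2}),\qquad \mathbb E(\Delta u)^2=\frac{2\nu_0H+O(|\theta|+R^{-1})}{R}.$$
Expand $G(u+\Delta u)$ to second order, with remainder $O(R^{-3/2}\langle u\rangle^{-\gamma-3})$. Multiplying by $(R')^\nu=R^\nu(1+\nu h_a/R+O(R^{-2}))$ gives both claims. ∎

**Upper bound.** Fix $p<\kappa$, and choose $\gamma\in(0,1)$ with $p<\gamma\kappa$.

*Step 1: a local Lyapunov function.* Let $G(u)=\mathbb E|u+Z|^{-\gamma}$, where $Z$ is standard normal. Split $|\cdot|^{-\gamma}$ into a compactly supported integrable part and a smooth part. This shows that $G\asymp\langle u\rangle^{-\gamma}$ and that $G$ satisfies the hypotheses of Lemma B.2. The function $s^{-\gamma/2}G(u/\sqrt s)=\mathbb E|u+\sqrt sZ|^{-\gamma}$ solves the heat equation. At $s=1$ this reads
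$$G''+uG'=-\gamma G .$$
For $f_\zeta=R^{p+\gamma/2}G(u)$, formula (8) becomes
$$R\,\mathcal Df_\zeta=Hf_\zeta\bigl[p-\gamma\kappa_\zeta+O(|\theta|+R^{-1/2})\bigr].$$
This is at most $-cf_\zeta$ for small $|\theta|$ and large $R$. Also $f_\zeta\ge cR^p$.

*Step 2: gluing.* Take smooth cutoffs $0\le\chi_\zeta\le1$ on the circle, equal to one near $\zeta\in\mathcal Z$. Choose their supports small, disjoint and free of other critical points. Define
$$\Phi=\Bigl(1-\sum_\zeta\chi_\zeta\Bigr)R^p+\sum_\zeta\chi_\zeta f_\zeta .$$
For large $R$ we have $\Phi\ge cR^p$ and the following bounds.

- Near a point of $\mathcal Z$, Step 1 gives $R\,\mathcal D\Phi\le-c\Phi$.
- Near any other critical point, $\Phi=R^p$ and $h<0$, so the same bound holds.
- Elsewhere, $|\partial_\theta\Phi|+R|\partial_R\Phi|\le M\Phi$, so $R\,\mathcal D\Phi\le M\Phi$. In this region $|L'|$ is bounded away from zero.

Everywhere, $\Delta\Phi=O(R^{-1/2}\Phi)$. Thus $f=e^{KL}\Phi$ satisfies
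$$\frac{R\,\mathcal Df}f=\frac{R\,\mathcal D\Phi}{\Phi}-K\eta\,(L')^2+O_K(R^{-1/2}).$$
Choosing $K$ large, and then $R^\dagger>\bar R$ large, we obtain
$$\mathcal Df\le-cf/R,\qquad f\ge cR^p\qquad\text{for }R\ge R^\dagger.\tag{9}$$

*Step 3: moments.* We follow the method of [13]. Let $\tau^\dagger$ be the hitting time of $\{R<R^\dagger\}$, and suppose $R_0\ge R^\dagger$.

If $p\le1$, then (9) gives $\mathbb E\sum_{t<\tau^\dagger}R_t^{p-1}\le Mf(\mathbf x_0)$. Since $R_t\le R_0+Mt$, this bounds $\mathbb E(\tau^\dagger)^p$.

If $p>1$, then (9) gives $\mathcal Df\le-cf^{1-1/p}$. For $A\ge0$, the map $x\mapsto(x^{1/p}+A)^p$ is increasing and concave. Also $(f-cf^{1-1/p})^{1/p}\le f^{1/p}-c/p$. By Jensen's inequality, $(f(\mathbf x_t)^{1/p}+ct/p)^p$ is a supermartingale up to $\tau^\dagger$. Hence $\mathbb E(\tau^\dagger)^p\le Mf(\mathbf x_0)$.

In both cases the moment is bounded uniformly for $\mathbf x_0$ in a compact set.

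It remains to cross the annulus $\{\bar R\le R\le R^\dagger\}$. Here $E=\mathbb R^2$ and $\eta<\eta_*$. By Theorem 6.2(a), from each point of the annulus some finite sample sequence reaches the open set $\{R<\bar R\}$. The maps $T_a$ are continuous away from the prototypes, which lie in that set. Compactness therefore gives $N$ and $c$ with $\mathbb P(\tau\le N)\ge c$ throughout the annulus.

A failed attempt of length $N$ ends in a fixed compact set. From there, the time to re-enter $\{R<R^\dagger\}$ has uniformly bounded $p$th moment. Let $Y_i$ be the duration of the $i$th attempt including this re-entry, with $Y_i=0$ if the attempt is not needed. Then $\mathbb EY_i^p\le M(1-c)^{i-1}$ and $\tau\le\tau^\dagger+\sum_iY_i$. Thus $\mathbb E\tau^p<\infty$. Markov's inequality gives $\mathbb P(\tau>t)\le t^{-\kappa+o(1)}$.

**Lower bound.** Fix $\zeta\in\mathcal Z$ with $\kappa_\zeta=\kappa$.

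*Step 1: staying in a tube.* We claim that for $\nu\in(\nu_0,2\nu_0)$ and $U_0>0$, there are $U$ and $R^{(1)}$ with the following property. If $|u_0|\le U_0$ and $R_0\ge R^{(1)}$, then for all large $N$,
$$\mathbb P\bigl(\tau>N,\ |u_N|\le U,\ R_N\ge HN/2\bigr)\ge cN^{-\nu}.\tag{10}$$

Let $\lambda=\nu/\nu_0\in(1,2)$ and $\mathcal AG=G''+uG'+\lambda G$. Then
$$\mathcal Ae^{-u^2/2}=(\lambda-1)e^{-u^2/2}>0,\qquad \mathcal A\frac1{1+u^2}=\frac{\lambda-2}{u^2}+O(u^{-4}).$$
The second expression is negative for large $|u|$. So, for small $\epsilon>0$, the function
$$G(u)=e^{-u^2/2}-\frac{\epsilon}{1+u^2}$$
satisfies $\mathcal AG>0$ everywhere and $G>0$ on $[-U_0,U_0]$. It also satisfies $G\le1$, and $G<0$ outside some interval $[-U,U]$.

By (8) and (1), there is $R^{(2)}\ge\bar R$ such that $\mathcal D[R^\nu G]\ge0$ and $\mathcal DR\ge3H/4$ on $\{|u|\le U,\ R\ge R^{(2)}\}$. Let $T$ be the exit time from this set. At time $T$, either $G<0$ or $R<R^{(2)}$. Optional stopping gives
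$$R_0^\nu G(u_0)\le(R^{(2)})^\nu+(R_0+MN)^\nu\,\mathbb P(T>N).$$
For large $R^{(1)}$, the left side is at least $2(R^{(2)})^\nu$. Hence $\mathbb P(T>N)\ge cN^{-\nu}$. Azuma's inequality gives $\mathbb P(T>N,\ R_N<HN/2)\le e^{-cN}$. This proves (10).

Apply the claim first with $\nu=3\nu_0/2$ and $U_0=1$. Define the tube of the theorem as $\{|u|<1,\ R>R^{(1)}\}$. From any point of it, the chain reaches any prescribed radius before $\tau$ with positive probability, while $|u|$ is at most a fixed $U$. Apply the claim again from there, with this $U$ as $U_0$. It follows that (10) holds from every point of the tube for every $\nu\in(\nu_0,2\nu_0)$, with a new $U$ and with $HN/4$ in place of $HN/2$.

*Step 2: leaving the tube.* Fix $\nu'>2\nu_0$. The function $G=1+u^2$ satisfies $G''+uG'=2G$. By (8), for small $\delta$ and large $R^{(3)}\ge\bar R$, the process
$$Y_t=R_t^{-\nu'}(1+u_t^2)$$
is a supermartingale until the exit time $T'$ from $\{|\theta|\le\delta,\ R\ge R^{(3)}\}$.

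Start it at time $N$ on the event from Step 1, where $Y_N\le MN^{-\nu'}$. With conditional probability at least $1/2$, we have $Y_t\le2MN^{-\nu'}$ up to and including $T'$. On that event $R_t\ge cN$. So for large $N$, exit can occur only through $|\theta|>\delta$. There $u^2\ge cR$, and therefore
$$R_{T'}\ge cN^{\nu'/(\nu'-1)}.$$
Since $R$ has bounded increments, $\tau\ge cN^{\nu'/(\nu'-1)}$. This also holds if $T'=\infty$.

Combining the two steps, for all large $t$,
$$\mathbb P(\tau>t)\ge c\,t^{-\nu(1-1/\nu')}.$$
As $\nu\downarrow\nu_0$ and $\nu'\downarrow2\nu_0$, the quantity $\nu(1-1/\nu')$ tends to $\nu_0-\frac12=\kappa$. This matches the upper bound. ∎
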